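\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,natbib,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\refdist}{\pi_{\mathrm{ref}}}
\newcommand{\tv}{\operatorname{TV}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ress}{\mathrm{rESS}}
\newcommand{\Dv}{\mathsf D}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\title{A Three-Quarters Law for Shared Annealing Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\setlength{\parindent}{0pt}
\setlength{\parskip}{0.5pc}

\begin{abstract}
A graph-conditioned sampler trained by annealing uses one sequence of
temperatures for many random instances. We ask how long this sequence must be
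if an unseen instance is to keep a constant relative effective sample size
(rESS) at every stage. For Max-Cut with $m$ edges and a fixed final temperature,
classical results give about $m^{1/2}$ stages when the path is fitted to the
instance and about $m$ when it must serve all instances. We show that for
graphs with independent edges and failure probability $\delta$, the answer in
the worst case over edge laws is
\[
  \Theta\bigl(m^{3/4}\log^{1/4}(m/\delta)\bigr).
\]
The free energy of one pilot graph determines a path of this length. The lower
bound uses simple unweighted graphs of logarithmic degree, in which the same
random edges displace about $m^{1/4}$ first-order transitions almost
independently. For constant $\delta$, it persists when the path is chosen with
$m^{1/4-\epsilon}$ bits of information about the test graph, and this exponent
is sharp. As a consequence, the median-and-decile rESS rule of Iterative Exact
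Discrete Guidance, even when evaluated exactly, can leave almost every test
graph with a stage of rESS below $\exp(-m^{1/4})$. Replacing the quantiles by a
minimum over enough training graphs attains the optimal order and gives a
distribution-free guarantee on held-out graphs.
\end{abstract}

\section{Introduction}

Annealed samplers reach a Boltzmann target through intermediate distributions
whose neighbors overlap. When each stage involves training a network, the
number of stages is a main cost. For a single target this number is well
understood: it grows like the square root of the system size if the
temperatures are adapted to the target \citep{svv}.

Amortized samplers change the problem. \citet{iedg} train Iterative Exact
Discrete Guidance (IEDG) for Max-Cut on a collection of random graphs. They
choose each temperature increment from the median and the lower decile of the
per-graph rESS, freeze the path, and apply the resulting sampler to new graphs.
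Their stability theorem assumes a lower bound on rESS at \emph{every} stage for
the target being sampled. The rule controls most graphs at each stage, whereas
the theorem needs all stages for a given graph. This raises the question we
study: \emph{how many stages does a single path need in order to serve most
instances of a random ensemble from beginning to end?}

One might expect sharing to cost little, since the free energies of two random
graphs agree to leading order. We show that it can cost a polynomial factor.
Overlap is a second difference of the free energy, and fluctuations of size
$\sqrt m$ leave room for many sharp transitions at unpredictable temperatures.
A shared path has to resolve the places where they might occur.

\paragraph{Contributions.}
Our results are as follows.
\begin{itemize}
\item We determine the worst-case length of a shared path for independent-edge
Max-Cut up to a constant factor, jointly in the number of edges, the rESS
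threshold and the failure probability (Corollary~\ref{cor:law}). The upper bound
holds for general random energies with concentrated free energy, including
Max-Cut on preferential-attachment graphs.
\item We quantify the value of instance-specific information. For arbitrary
ensembles, $B$ bits give $\Theta(\sqrt m+m/(B+1))$ stages
(Theorem~\ref{thm:advice}). For independent edges, the first
$m^{1/4-\epsilon}$ bits can be worth only a constant factor
(Theorem~\ref{thm:lower}).
\item We show that quantile rules can fail on almost every instance, and that
the minimum rule repairs the failure (Corollary~\ref{cor:quantile} and
Proposition~\ref{prop:min}).
\end{itemize}

\section{Related Work}

\paragraph{Cooling schedules.}
A path with rESS bounded below is a Chebyshev cooling schedule. The closest
earlier work is \citet{svv}. For sparse graphs, their bounds are
$\widetilde\Theta(\sqrt m)$ stages for schedules adapted to the instance and
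$\widetilde\Theta(m)$ for schedules valid for all partition functions; the
latter upper bound is due to \citet{bsvv}. They also prove the monotonicity and
greedy optimality that we use, and their non-adaptive lower bound rests on a
two-level system with an adversarially placed transition. Recent work reduces
the sample cost of non-adaptive partition-function estimation, to the optimum
over a broad range of parameters \citep{lyz,glyyz}. These results treat
worst-case instances. Our path may depend on the law of the instance but not on
its realization.

\paragraph{Adaptive and learned paths.}
ESS-based adaptation and schedule optimization in sequential Monte Carlo treat
one target at a time \citep{zhou,syed}. \citet{blum} learn a simulated-annealing
schedule from random instances. They fix its length and bound the number of
instances needed to optimize the probability of finding a solution. We study
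the length itself, under an overlap constraint.

\paragraph{Disorder and gadgets.}
Our upper bound combines convexity with concentration, as in the usual proof
that the internal energy of a spin glass self-averages \citep{gg}.
Sample-dependent crossings between phases are familiar as temperature chaos
\citep{bm}, and have been linked numerically to the difficulty of annealing
\citep{wmk}. Our main technical contribution is an independent-edge ensemble in
which such crossings saturate the convexity bound. It uses three known devices:
decorated edges \citep{fisher}, bipartite blocks that act as single spins
\citep{sly}, and domain-wall encoding \citep{chancellor}.

\section{Preliminaries}

\subsection{Paths and overlap}

Let $\refdist$ have full support on a finite set, and let $E$ be an energy with
$\osc(E):=\max E-\min E\le H$. For $\alpha\in\mathbb R$, define
\[
 \Phi_E(\alpha):=\log\E_{\refdist}e^{-\alpha E},\qquad
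 \pi_\alpha(x):=\refdist(x)e^{-\alpha E(x)-\Phi_E(\alpha)} .
\]
The population rESS of a stage $[\alpha,\alpha']$ is
$(\E_{\pi_\alpha}w)^2/\E_{\pi_\alpha}w^2$, where $w=e^{-(\alpha'-\alpha)E}$. Thus
\begin{equation}
 \Dv(\alpha,\alpha'):=-\log\ress
 =\log\sum_x\frac{\pi_{\alpha'}(x)^2}{\pi_\alpha(x)}
 =\Phi_E(\alpha)-2\Phi_E(\alpha')+\Phi_E(2\alpha'-\alpha).
 \label{eq:D}
\end{equation}
A \emph{path} with $K$ stages is a sequence $0=\alpha_0<\dots<\alpha_K=1$. It is
\emph{$\ell$-safe} for $E$ if every stage has $\Dv\le\ell$, that is,
$\ress\ge e^{-\ell}$.

Our lower bounds establish a stronger kind of failure. A stage is
\emph{$\ell$-broken} if
\[
 \tv(\pi_\alpha,\pi_{\alpha'})\ge1-\tfrac12e^{-\ell}.
\]
Then there is a set of $\pi_{\alpha'}$-mass at least $1-e^{-\ell}/2$ that a
buffer of $n$ exact samples from $\pi_\alpha$ meets with probability at most
$ne^{-\ell}/2$. For $\ell\ge1$, a path with an $\ell$-broken stage is not
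$\ell$-safe (Lemma~\ref{lem:basic}).

\subsection{Random instances}

An \emph{ensemble} is a distribution over energies. It has \emph{fluctuation
scale} $s$ if
\[
 \Pp\bigl(|\Phi_E(\alpha)-\E\Phi_E(\alpha)|>sz\bigr)\le2e^{-z^2/2}
 \qquad\text{for all }\alpha\in[-1,3],\ z\ge0 .
\]
For Max-Cut, $\refdist$ is uniform on $\pm1$ labelings of a graph $G$, and
$E=-\lambda C_G$, where $C_G$ is the cut size. The final inverse temperature
$\lambda>0$ is fixed; \citet{iedg} use $\lambda=5$. With at most $m$ edges we
take $H=\lambda m$. All constants in asymptotic notation may depend on $\lambda$.

An \emph{independent-edge ensemble of size $m$} starts from a simple graph with
at most $m$ edges and retains each edge independently, with a probability that
may depend on the edge. A \emph{menu} is a finite set of paths fixed before the
instance is drawn. Choosing a path from $B$ bits of information about the
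instance amounts to using a menu of size $2^B$.

\section{Shared Annealing Paths}

\subsection{A path from one pilot instance}

Divide $[0,1]$ into $r$ cells $[j/r,(j+1)/r]$, $0\le j<r$. We measure the
curvature of a free energy near cell $j$ by
\[
 S_j(\Phi):=\Phi\bigl(\tfrac{j+3}r\bigr)-\Phi\bigl(\tfrac{j+2}r\bigr)
 -\Phi\bigl(\tfrac jr\bigr)+\Phi\bigl(\tfrac{j-1}r\bigr)\ \ge0 .
\]
Given a pilot energy $E_0$ and a margin $\sigma$, the \emph{pilot path} takes
\begin{equation}
 r=\Bigl\lceil\sqrt{H/(\sigma+\ell)}\Bigr\rceil,\qquad
 n_j=1+\Bigl\lfloor\frac{S_j(\Phi_{E_0})+4\sigma}{\ell}\Bigr\rfloor,
 \label{eq:pilot}
\end{equation}
and divides cell $j$ into $n_j$ equal stages. If $\sigma+\ell>H$, it is instead
the uniform path with $\lceil H/\ell\rceil$ stages.

\begin{theorem}[One pilot suffices]
\label{thm:pilot}
Consider an ensemble with $\osc(E)\le H$ and fluctuation scale $s$. Let
$0<\ell\le H$, $0<\delta<1$, and $\sigma=2s\sqrt{2\log(24H/(\ell\delta))}$. The
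pilot path has at most
\[
 11\sqrt{H(\sigma+\ell)}\,/\,\ell
\]
stages. If $E_0$ and $E$ are independent draws, it is $\ell$-safe for $E$ with
probability at least $1-\delta$. In particular, some deterministic path has the
same guarantee.
\end{theorem}

\begin{proposition}[Fluctuation scales for Max-Cut]
\label{prop:scale}
An independent-edge ensemble of size $m$ has fluctuation scale
$\frac32\lambda\sqrt m$. A preferential-attachment multigraph with $m$ edges has
fluctuation scale $\lambda\sqrt{18m\log m}$. Here the graph grows from a fixed
seed with at least one edge, and each new vertex draws a fixed number of
neighbors independently, with probability proportional to degree.
\end{proposition}

For constant $\ell$ and $\delta$, this version of the Barab\'asi--Albert model
therefore has a shared path with $O(m^{3/4}\log^{1/2}m)$ stages.

\subsection{Groupwise rules}

Given training energies $E_1,\dots,E_M$, the \emph{$p$-quantile rule} with
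threshold $\eta<1$ repeatedly takes the longest stage for which the
$\lceil pM\rceil$th smallest rESS is at least $\eta$. With exact sources,
population rESS and this quantile convention, the rule of
\citet[Appendix~A.1]{iedg} always steps at least as far as the $0.1$-quantile
rule at the larger of its two thresholds. The \emph{minimum rule} instead
requires $\ress\ge e^{-\ell}$ for all $M$ energies.

\begin{proposition}[Held-out guarantee for the minimum rule]
\label{prop:min}
The minimum rule returns a shortest path that is $\ell$-safe for all training
energies. Let $K_M$ be its number of stages. If the training energies and a test
energy $E$ are drawn independently from any ensemble with $\osc(E)\le H$, then
\[
 \Pp(\text{the path is not $\ell$-safe for }E)\le\frac{\E K_{M+1}}{M+1}.
\]
For independent-edge ensembles and $1\le\ell\le\sqrt m$, we have
$\E K_M=O(m^{3/4}\log^{1/4}(mM)/\ell)$.
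\end{proposition}

Thus $M=O(m^{3/4}\log^{1/4}(m/\delta)/(\ell\delta))$ training graphs give
failure probability at most $\delta$ with
$O(m^{3/4}\log^{1/4}(m/\delta)/\ell)$ expected stages. The next section shows
that this number of stages cannot be improved.

\section{Lower Bounds and the Price of Sharing}

\paragraph{Independent edges.}
A transition at which the mean energy jumps by $m^{3/4}$ has width $m^{-3/4}$ in
$\alpha$. A free-energy fluctuation of size $\sqrt m$ moves it by $m^{-1/4}$.
The energy range has room for $m^{1/4}$ such transitions, so their possible
locations can fill a constant fraction of $[0,1]$. The obstacle is that each
transition must then feel a constant fraction of all the random edges. We
arrange this by letting the transitions read the same disorder through
different rows of a Hadamard matrix.

\begin{theorem}[Hard independent-edge ensembles]
\label{thm:lower}
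Fix $\lambda>0$ and $\epsilon\in(0,1/4)$. There is $c>0$ such that the following
hold for all sufficiently large $m$. In each case the ensemble is an
independent-edge ensemble of size $m$, with maximum degree $O(\log m)$ and
retention probabilities in $\{\frac12,1\}$, and the claim holds for every
$\ell\in[1,\sqrt m]$.
\begin{enumerate}
\item[(a)] There is an ensemble with the following property. For any menu of at
most $\exp(m^{1/4-\epsilon})$ paths, each with at most
$c\,m^{3/4}(\log m)^{1/4}/\ell$ stages, with probability at least $1-1/m$ every
path in the menu has an $\ell$-broken stage.
\item[(b)] For every $\delta\in[e^{-m},\frac12]$ there is an ensemble on which
any path with at most $c\,m^{3/4}\log^{1/4}(m/\delta)/\ell$ stages has an
$\ell$-broken stage with probability greater than $\delta$.
\end{enumerate}
\end{theorem}

Let $K^\star(m,\ell,\delta)$ be the least $K$ such that every independent-edge
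ensemble of size $m$ has a path with at most $K$ stages that is $\ell$-safe with
probability at least $1-\delta$. Theorem~\ref{thm:pilot},
Proposition~\ref{prop:scale} and Theorem~\ref{thm:lower}(b) give our main result.

\begin{corollary}[Three-quarters law]
\label{cor:law}
For large $m$, uniformly in $1\le\ell\le\sqrt m$ and $e^{-m}\le\delta\le\frac12$,
\[
 K^\star(m,\ell,\delta)=\Theta\!\left(\frac{m^{3/4}\log^{1/4}(m/\delta)}{\ell}\right).
\]
\end{corollary}

The same order holds for each fixed $\ell<1$, by Theorem~\ref{thm:pilot} and
monotonicity in $\ell$. At $\delta=e^{-m}$ the formula reaches the non-adaptive
order $m/\ell$.

\paragraph{Failure of quantile rules.}
A quantile rule may ignore a different minority of graphs at each stage. This
keeps its path short, and Theorem~\ref{thm:lower} shows that it can be too short.

\begin{corollary}[Almost every graph can be missed]
\label{cor:quantile}
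Fix $p,\eta\in(0,1)$. On any training set of graphs with at most $m$ edges, a
rule that always steps at least as far as the $p$-quantile rule uses
$O(\sqrt m)$ stages. For large $m$, a fresh graph from the ensemble of
Theorem~\ref{thm:lower}(a) then has, with probability at least $1-1/m$, an
$\ell$-broken stage with $\ell=\Omega((m\log m)^{1/4})$.
\end{corollary}

\paragraph{Arbitrary ensembles.}
Without independence, stages and bits trade off inversely until the
single-instance order is reached.

\begin{theorem}[Menus and finite collections]
\label{thm:advice}
Let $m$ be large and $1\le\ell\le m$, and consider graphs with at most $m$ edges.
\begin{enumerate}
\item[(a)] For every integer $B\ge0$, there is a menu of at most $2^B$ paths,
each with
\[
 O\!\left(\sqrt{m/\ell}+\frac{m}{(B+1)\ell}\right)
\]
stages, that contains an $\ell$-safe path for every graph. For some ensemble
this order is necessary even for success probability $\frac12$.
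\item[(b)] In the worst case over collections of $M$ graphs, the shortest path
that is $\ell$-safe for all of them has
$\Theta(\min\{\sqrt{Mm/\ell},\,m/\ell\})$ stages.
\end{enumerate}
\end{theorem}

For constant $\ell$, part (a) gives $O(m^{3/4-\epsilon})$ stages from
$m^{1/4+\epsilon}$ bits. The exponent $1/4$ in the menu size of
Theorem~\ref{thm:lower}(a) is therefore sharp.

\section{Conclusion}

Sharing an annealing path across independent-edge graphs has worst-case exponent
$3/4$, strictly between the adaptive and non-adaptive exponents. A pilot free
energy or the minimum rule attains it, and fixed quantile rules cannot guarantee
overlap along the whole path.

These results concern exact overlaps on the Boltzmann path. They do not bound
the cost of estimating the overlaps, and they do not exclude a network that
extrapolates correctly across a broken stage. The hard ensembles are
constructed for the purpose. We do not know whether the exponent $3/4$ is
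attained at bounded degree, or whether Barab\'asi--Albert graphs need more than
order $\sqrt m$ stages.

\appendix
\section{Complete Proofs}

Sections~\ref{app:geom}--\ref{app:upper} establish the guarantees for the pilot
path and the minimum rule. Section~\ref{app:graph} realizes small spin systems
as Max-Cut instances. Sections~\ref{app:chain}--\ref{app:lower} construct and
analyze the hard ensembles, and Section~\ref{app:advice} treats arbitrary
ensembles.

\subsection{Geometry of overlap}
\label{app:geom}

The function $\Phi_E$ is smooth and convex, and its derivative takes values in
an interval of length $H$. The monotonicity of $\Dv$ below is Lemma~4.5 of
\citet{svv}. Lemma~\ref{lem:count} is a bounded-interval form of their
Corollary~4.4. We include the short proofs.

\begin{lemma}[Monotonicity]
\label{lem:basic}
Both $\Dv(\alpha,\alpha')$ and $\tv(\pi_\alpha,\pi_{\alpha'})$ are nondecreasing
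when $[\alpha,\alpha']$ is enlarged. Moreover,
$\Dv(\alpha,\alpha')\le H(\alpha'-\alpha)$, and for $\ell\ge1$ an $\ell$-broken
stage has $\Dv>\ell$.
\end{lemma}

\begin{proof}
The partial derivatives of (\ref{eq:D}) are
$\Phi'(\alpha)-\Phi'(2\alpha'-\alpha)\le0$ and
$2\Phi'(2\alpha'-\alpha)-2\Phi'(\alpha')\ge0$. Convexity also gives
\begin{equation}
 \Dv(\alpha,\alpha')\le(\alpha'-\alpha)\bigl[\Phi'(2\alpha'-\alpha)-\Phi'(\alpha)\bigr]
 \le H(\alpha'-\alpha).
 \label{eq:slope}
\end{equation}
The set $A=\{\pi_{\alpha'}>\pi_\alpha\}$ attains the total variation and is a
sublevel set of $E$. Hence
$\partial_a\pi_a(A)=\operatorname{Cov}_{\pi_a}(\mathbf 1_A,-E)\ge0$, which proves
monotonicity of TV. Finally, put $o=\pi_\alpha(A)+\pi_{\alpha'}(A^c)$. For a
broken stage, $o\le e^{-\ell}/2<1/4$, and Cauchy--Schwarz gives
\[
 e^{\Dv}\ge\frac{\pi_{\alpha'}(A)^2}{\pi_\alpha(A)}\ge\frac{(1-o)^2}{o}
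 >\frac1{2o}\ge e^\ell.\qedhere
\]
\end{proof}

\begin{lemma}[Few stages have large divergence]
\label{lem:count}
Let $\Phi$ be smooth and convex with $\Phi'(2)-\Phi'(0)\le H$, and define $\Dv$
by the last expression in (\ref{eq:D}). Any path has at most $2\sqrt{3H/\ell}$
stages with $\Dv\ge\ell$.
\end{lemma}

\begin{proof}
A stage of length $\Delta$ ending at $\alpha'$ has
$\Dv=\int_0^2(\Delta-|a-\alpha'|)_+\Phi''(a)\,da$. Fix $h>0$. The stages with
$\Delta\le h$ whose kernel is nonzero at $a$ lie in $[a-2h,a+h]$, so their
lengths sum to at most $3h$. The stages with $\Delta\le h$ thus have total
divergence at most $3hH$. At most $1/h$ stages are longer. The count is
therefore at most $3hH/\ell+1/h$, and we take $h=\sqrt{\ell/(3H)}$.
\end{proof}

\begin{lemma}[Subdivision]
\label{lem:cells}
We have $\sum_{j<r}S_j(\Phi_E)\le3H/r$. If each cell $j$ is divided into
$n_j\ge S_j(\Phi_E)/\ell$ equal stages, the path is $\ell$-safe for $E$.
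\end{lemma}

\begin{proof}
Put $d_i=\Phi_E((i+1)/r)-\Phi_E(i/r)$, so that $S_j=d_{j+2}-d_{j-1}$. The sum
telescopes to $(d_{r+1}+d_r+d_{r-1})-(d_1+d_0+d_{-1})\le3H/r$. For a stage in
cell $j$, (\ref{eq:slope}) and convexity give
\[
 \Dv\le\frac{\Phi_E'((j+2)/r)-\Phi_E'(j/r)}{rn_j}
 \le\frac{d_{j+2}-d_{j-1}}{n_j}\le\ell.\qedhere
\]
\end{proof}

\subsection{Pilot path and minimum rule}
\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:pilot}]
If $\sigma+\ell>H$, the uniform path is always safe by (\ref{eq:slope}), and it
has at most $2H/\ell\le2\sqrt{H(\sigma+\ell)}/\ell$ stages.

Otherwise $r\le2\sqrt{H/(\sigma+\ell)}$. The $S_j$ involve $r+4\le6H/\ell$
points of $[-1,3]$. By a union bound, with probability at least $1-\delta$ both
$\Phi_E$ and $\Phi_{E_0}$ are within $\sigma/2$ of their common mean at all these
points. Then $S_j(\Phi_E)\le S_j(\Phi_{E_0})+4\sigma\le\ell n_j$, and
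Lemma~\ref{lem:cells} gives safety. The same lemma bounds the length:
\[
 \sum_jn_j\le\frac{r(\ell+4\sigma)+3H/r}{\ell}
 \le\frac{(8+3)\sqrt{H(\sigma+\ell)}}{\ell}.
\]
Averaging over $E_0$ gives a deterministic path.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scale}]
Adding, deleting or moving one edge changes each cut size by at most one. It
therefore changes $\Phi(\alpha)$ by at most $3\lambda$ when $|\alpha|\le3$.
McDiarmid's inequality gives the first claim.

For preferential attachment, let each arrival add $a$ edges, and let
$e_t=e_0+at$ be the number of edges after $t$ arrivals. Generate each edge of
arrival $t$ from an independent uniform pointer to one of the $2e_{t-1}$
existing half-edges. The far half-edge of the new edge copies the vertex of the
half-edge it points to. Changing one pointer at time $t$ moves only that far
half-edge and those whose pointer chains pass through it. This set depends only
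on later pointers, and its expected size is
\[
 \prod_{i\ge t:\,e_i<m}\Bigl(1+\frac a{2e_i}\Bigr)
 \le\prod_{i\ge t:\,e_i<m}\sqrt{\frac{e_i+a/2}{e_i-a/2}}\le\sqrt{2m/e_t}.
\]
The corresponding increment of the Doob martingale of $\Phi(\alpha)$ is thus at
most $3\lambda\sqrt{2m/e_t}$ in absolute value. The squares of these bounds sum
to $18\lambda^2m\sum_{t\ge1}a/e_t\le18\lambda^2m\log m$. Azuma's inequality
finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:min}]
Let $g_i(\alpha)$ be the largest $\alpha'\in[\alpha,1]$ with
$\Dv(\alpha,\alpha')\le\ell$ for $E_i$. By Lemma~\ref{lem:basic}, $g_i$ is
nondecreasing and $g_i(\alpha)\ge\min\{1,\alpha+\ell/H\}$. The rule sets
$\alpha_k=\min_ig_i(\alpha_{k-1})$. By induction, its $k$th point is at least the
$k$th point of any path that is safe for all $E_i$. It is therefore shortest,
and $K_M\le\lceil H/\ell\rceil$.

The held-out bound is a leave-one-out form of sample compression
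\citep[cf.][]{fw}. Run the rule on $M+1$ independent energies and mark one
minimizing index at each stage. Removing an unmarked energy leaves the path
unchanged, and that path is safe for the removed energy. Hence at most $K_{M+1}$
of the $M+1$ leave-one-out tests fail. Exchangeability gives the bound.

For the last claim, apply Theorem~\ref{thm:pilot} with $\delta=1/(mM)$. It gives
a deterministic path with $O(m^{3/4}\log^{1/4}(mM)/\ell)$ stages that is safe
for all $M$ graphs with probability at least $1-1/m$. The complementary event
contributes at most $\lceil H/\ell\rceil/m=O(1)$ to $\E K_M$.
\end{proof}

\subsection{From spin systems to simple graphs}
\label{app:graph}

From now on $\beta=\lambda\alpha$ is the inverse temperature. Put
$\rho(\beta)=\beta^{-1}\log\cosh\beta$ and $\rho(0)=0$. This function is
continuous, strictly increasing and less than one.

A \emph{link system} consists of spins $v_0,\dots,v_P\in\{\pm1\}$ and $N$ links,
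each joining two distinct spins, with repetitions allowed. A \emph{positive} or
\emph{negative} link has weight $e^{\pm\beta v_iv_j/2}$; we call these links
\emph{direct}. A \emph{decorated} link has weight
$e^{\beta\rho(\beta)v_iv_j/2}$. Let $\mu_\beta$ be the law proportional to the
product of the link weights.

\begin{lemma}[Realization by Max-Cut]
\label{lem:compile}
There is $c_1>0$ such that, for large $m$, every link system with $P\le\sqrt m$
and $N\le c_1m$ has the following realization. There are a simple graph with at
most $m$ edges and maximum degree $O(\log m)$, a distinct edge for each direct
link, and a decoding map from vertex labelings to spins. After deleting any set
of direct links and their edges, the Max-Cut law at any
$\beta\in[\lambda/2,\lambda]$ decodes to each $v$ with probability at most
$2\mu_\beta(v)$.
\end{lemma}

\begin{proof}
We use two standard facts \citep{bollobas,hlw}. First, there is $\gamma\in(0,1]$
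such that for every even $\nu\ge4$, some simple cubic graph on $\nu$ vertices has
an adjacency matrix $A_\nu$ with second eigenvalue at most $3-2\gamma$. Second,
in a regular graph with spectral gap $g$, a set $S$ of at most half the vertices
has at least $g|S|/2$ boundary edges.

\emph{Blocks.} Let $d=\lceil8\log m/(\gamma\lambda)\rceil$ and
$q=\lfloor\gamma d/2\rfloor$. If spin $i$ meets $N_i$ links, let $\nu_i$ be the
least even integer that is at least $4+N_i/(qd)$. Represent the spin by the
bipartite graph with biadjacency matrix
$(A_{\nu_i}+I)\otimes\mathbf 1_d\mathbf 1_d^\top$. This block is $4d$-regular,
and its second eigenvalue is at most $d\max\{4-2\gamma,2\}=(4-2\gamma)d$. Its
edge expansion is therefore at least $\gamma d$. The \emph{ideal labeling} for
$v_i$ gives the left side label $v_i$ and the right side label $-v_i$.

\emph{Links.} A positive link becomes an edge from the left side of one block to
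the right side of the other. A negative link becomes an edge between the left
sides. A decorated link becomes a path of length two between the left sides,
through a new vertex. Summing out that vertex gives weight $1+e^{2\beta}$ if the
ends agree and $2e^\beta$ otherwise, a ratio of $\cosh\beta$. The ideal
labelings thus have weights proportional to $\mu_\beta$.

Place the links one at a time, with at most $q$ link ends per vertex. Each side
of block $i$ has at least $4d+N_i/q$ vertices, so it always has at least $4d>q$
vertices with spare capacity. We can therefore avoid parallel edges. The maximum
degree is at most $5d$. The number of edges is at most
$24d^2(P+1)+(8d/q+2)N$, which is at most $m$ for small $c_1$ and large $m$.

\emph{Decoding.} Decode each block to a nearest ideal labeling, breaking ties by
a fixed rule. Suppose a labeling of the blocks differs from its decoded ideal
labeling on a set $S$. Then $S$ contains at most half of each block, so at least
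$\gamma d|S|$ block edges are uncut. At most $q|S|$ links are affected, and each
gains a factor of at most $e^\beta$. The weight is therefore at most
$e^{-\beta\gamma d|S|/2}\le m^{-2|S|}$ times the ideal weight. There are at most
$m$ block vertices. Hence the total weight decoding to $v$ is between $1$ and
$(1+m^{-2})^m\le2$ times the ideal weight of $v$.
\end{proof}

By global flip symmetry, we read all spins relative to $v_0$ and set $v_0=1$.
A link to $v_0$ then acts as a field.

\paragraph{A field that changes sign.}
Given an integer $\Lambda\ge1$, set
\[
 J=\Bigl\lceil\frac{\Lambda+1}{\rho(\lambda)-\rho(\lambda/2)}\Bigr\rceil,\qquad
 t(\beta)=J\rho(\beta),\qquad\theta_0=\lceil t(\lambda/2)\rceil .
\]
We use $t$ as the temperature parameter. Every $t\in[\theta_0,\theta_0+\Lambda]$
corresponds to some $\beta\in[\lambda/2,\lambda]$. For an integer $\theta$ in
this range, $J$ decorated links and $\theta$ negative links to $v_0$ give a spin
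$\tau$ the weight
\begin{equation}
 e^{\beta(t-\theta)\tau/2}.
 \label{eq:switch}
\end{equation}
This uses at most $2J=O(\Lambda)$ links.

\paragraph{Jumps and covering.}
For $\ell\ge1$, let $u=\lceil2(\ell+4)/\lambda\rceil=\Theta(\ell)$. An integer
$T$ with $[T-u,T+u]\subseteq[\theta_0,\theta_0+\Lambda]$ is a \emph{jump} if
some spin $\tau$ of the link system satisfies
\begin{equation}
 \mu_{t=T-u}(\tau=1)\le4e^{-\lambda u/2},\qquad
 \mu_{t=T+u}(\tau=-1)\le4e^{-\lambda u/2}.
 \label{eq:jump}
\end{equation}
By Lemma~\ref{lem:compile}, the two corresponding Max-Cut laws then have
$1-\tv\le16e^{-\lambda u/2}\le e^{-\ell}/2$.

A path \emph{covers} an integer $z$ if $|t(\lambda\alpha_k)-z|\le u$ for some
$k$. A path with $K$ stages covers at most $(2u+1)(K+1)\le6uK$ integers. If a
jump $T$ is not covered, then $[T-u,T+u]$ lies inside one stage. By
Lemma~\ref{lem:basic}, \emph{an uncovered jump forces an $\ell$-broken stage.}

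\subsection{Many jumps driven by the same disorder}
\label{app:chain}

Let $R$ be a power of two, and let $a_1,\dots,a_R\in\{\pm1\}^R$ be the mutually
orthogonal rows of a Hadamard matrix. Define patterns $h^0,\dots,h^{2R-1}$ by
$h^{2k-2}=a_k$ and $h^{2k-1}=-a_k$. For a positive integer $W$, take
$\Lambda=16RW$ and $\theta_j=\theta_0+8Wj$. Given $\xi,\zeta\in\mathbb Z^R$, put
$\theta'_{2k-1}=\theta_{2k-1}+\zeta_k$ and $\theta'_{2k}=\theta_{2k}$.

The spins are $\tau_1,\dots,\tau_{2R-1}$ and $y=(y_1,\dots,y_R)$, with boundary
values $\tau_0=1$ and $\tau_{2R}=-1$. Their weight is
$e^{\beta\mathcal H_t/2}$, where
\begin{equation}
 \mathcal H_t(\tau,y)=\sum_{j=1}^{2R-1}(t-\theta'_j)\tau_j+\xi\cdot y
 +W\sum_{j=0}^{2R-1}(\tau_j-\tau_{j+1})\,h^j\cdot y
 +3WR\sum_{j=0}^{2R-1}\tau_j\tau_{j+1}.
 \label{eq:chain}
\end{equation}
The last term favors a single sign change in $\tau$. The first term moves that
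sign change to the right as $t$ grows. The third forces $y$ to equal the pattern
at its current position. Call $(\xi,\zeta)$ \emph{regular} if $|\xi_k|$,
$|\zeta_k|$ and $|a_k\cdot\xi|$ are at most $W$ for all $k$.

\begin{lemma}[Locations of the jumps]
\label{lem:chain}
Let $m$ be large, $R\le m$, and $W\ge\max\{\sqrt m,u\}$. If $(\xi,\zeta)$ is
regular, then (\ref{eq:chain}) has a jump at
\[
 \theta_{2k-1}+Y_k,\qquad Y_k:=a_k\cdot\xi+\zeta_k,\qquad k=1,\dots,R .
\]
\end{lemma}

\begin{proof}
Fix $t\in[\theta_0,\theta_0+\Lambda]$. Let $\tau_0,\dots,\tau_{2R}$ have $w$
sign changes; $w$ is odd. The coefficient of $y_i$ in (\ref{eq:chain}) is
$\xi_i$ plus $2W$ times a sum of $w$ signs. Its absolute value therefore lies in
$[W,(2w+1)W]$. The sum of the weights over $y$ is thus at most
$(1+e^{-\beta W})^R\le2$ times the largest term.

\emph{One sign change.} Let \emph{phase $j$} be the configuration whose only sign
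change is between $\tau_j$ and $\tau_{j+1}$. Its maximizing $y$ is $h^j$. Write
$F_j$ for the resulting value of $\mathcal H_t$, and $F=\max_jF_j$. Then
\begin{equation}
 F_j-F_{j-1}=2(t-T_j),\qquad
 T_j:=\theta'_j-\tfrac12\,\xi\cdot(h^j-h^{j-1}).
 \label{eq:cross}
\end{equation}
Regularity gives $|T_j-\theta_j|\le2W$. Hence $T_{j+1}-T_j\ge4W$ and
$T_j\pm u\in[\theta_0,\theta_0+\Lambda]$. Also $T_{2k-1}=\theta_{2k-1}+Y_k$.

\emph{Several sign changes.} Since $\theta'_j$ is increasing, some phase attains
the maximum $Q=\sum_j|t-\theta'_j|$ of the first sum in (\ref{eq:chain}). Hence
$F\ge Q+WR+3WR(2R-2)$. A configuration with $w\ge3$ has
\[
 \max_y\mathcal H_t\le Q+(2w+1)WR+3WR(2R-2w)\le F-(4w-6)WR\le F-2wWR .
\]
There are at most $(2R)^w$ such $\tau$ for each $w$. Their total weight, divided
by $e^{\beta F/2}$, is at most
$2\sum_{w\ge3}(2Re^{-\beta WR})^w\le e^{-\beta W}$ for large $m$.

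\emph{The jump.} Take $t=T_j-u$. By (\ref{eq:cross}), $F=F_{j-1}$,
$F_j=F-2u$, and $F_{i+1}\le F_i-8W$ for $i\ge j$. The phases with $\tau_j=1$ are
exactly those with index at least $j$. Therefore
\[
 \mu_\beta(\tau_j=1)\le\frac{2e^{-\beta u}}{1-e^{-4\beta W}}+e^{-\beta W}
 \le4e^{-\beta u}.
\]
At $t=T_j+u$ we have $F=F_j$, $F_{j-1}=F-2u$, and $F_{i-1}\le F_i-8W$ for
$i\le j-1$. The same bound follows for $\tau_j=-1$. Since $\beta\ge\lambda/2$,
this proves (\ref{eq:jump}).
\end{proof}

\subsection{Near-independence of the jumps}

Orthogonal projections of a Gaussian vector are independent. Our $\xi$ is
binomial, so the vector $(a_k\cdot\xi)_k$ lies in a sparse sublattice, which a
path might exploit. The small private shifts $\zeta_k$ prevent this.

\begin{lemma}[Product bound]
\label{lem:product}
Let $n\ge16$ be even. Let all $\xi_i$ and $\zeta_k$ be independent, each
distributed as $\operatorname{Bin}(n,\frac12)-n/2$. For arbitrary sets
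$A_k\subseteq\mathbb Z$,
\[
 \Pp(Y_k\in A_k\text{ for all }k)\le
 \prod_{k=1}^R\Bigl(\Pp(Y_k\in A_k)+\frac{14R}{\sqrt n}\Bigr).
\]
\end{lemma}

\begin{proof}
Write $\vartheta=n^{-1/2}$, and let $b$ be the mass function of $\xi_1$. We have
$b(0)\le\sqrt{2/(\pi n)}$. For $1\le z\le n/2$ and $x=(2z-1)/(n+1)$, we have
$b(z)/b(z-1)=(1-x)/(1+x)\le e^{-2x}$. Thus $b(z)\le b(0)e^{-2z^2/(n+1)}$ for
all $z$.

Let $\widetilde\xi_i=\xi_i+U_i$, with independent $U_i$ uniform on
$[-\frac12,\frac12]$, and let $f$ be its density. If $|x-z|\le\frac12$, then
$z^2\ge x^2/(1+\vartheta)-1/(4\vartheta)$. Let $g$ be the centered Gaussian
density with variance $(n+1)(1+\vartheta)/4$. It follows that
\[
 f\le\sqrt{(1+1/n)(1+\vartheta)}\;e^{\vartheta/2}g\le(1+4\vartheta)g .
\]
In particular, $\tv(f,g)\le4\vartheta$.

Define $\psi_k(z)=\Pp(z+\zeta_k\in A_k)$ on the integers, and extend it to
$\mathbb R$ by linear interpolation. Since $b$ is unimodal,
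$\tv(\zeta_k,\zeta_k+1)=b(0)\le\vartheta$, so $\psi_k$ is $\vartheta$-Lipschitz.
Also $|a_k\cdot(\widetilde\xi-\xi)|\le R/2$. Let $Z$ have independent coordinates
with density $g$. The variables $a_k\cdot Z$ are independent, so
\begin{align*}
 \Pp(Y_k\in A_k\ \forall k)=\E\prod_k\psi_k(a_k\cdot\xi)
 &\le\E\prod_k\bigl(\psi_k(a_k\cdot\widetilde\xi)+R\vartheta/2\bigr)\\
 &\le\prod_k(1+4\vartheta)\bigl(\E\psi_k(a_k\cdot Z)+R\vartheta/2\bigr).
\end{align*}
Since $\tv(Z,\widetilde\xi)\le4R\vartheta$, we have
$\E\psi_k(a_k\cdot Z)\le\Pp(Y_k\in A_k)+R\vartheta/2+4R\vartheta$. Each factor is
therefore at most
$(1+4\vartheta)(\Pp(Y_k\in A_k)+5R\vartheta)\le\Pp(Y_k\in A_k)+14R\vartheta$,
using $4\vartheta\le1$.
\end{proof}

\subsection{The independent-edge lower bound}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The ensemble.} Fix a small constant $c_0\le1/4$, depending on $\lambda$.
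For a parameter $L\in[\log m,c_0^2m/9]$, put $W=\lceil2\sqrt{mL}\rceil\le c_0m$.
Let $R$ be the largest power of two with $R^2W\le c_0m$, and let $n$ be the
largest even integer with $nR\le c_0m$. Then
\[
 R=\Theta((m/L)^{1/4}),\qquad R/\sqrt n=O(m^{-1/8}).
\]
For large $m$ we also have $u\le W$ for all $\ell\le\sqrt m$.

Realize (\ref{eq:chain}) as a link system. The field $\xi_iy_i$ consists of $n$
positive links to $v_0$, each retained with probability $\frac12$, and $n/2$
fixed negative links. The field $-\zeta_k\tau_{2k-1}$ is built in the same way
with the signs reversed. The remaining terms use $O(R^2W)$ fixed links, by
(\ref{eq:switch}). There are $3R-1\le\sqrt m$ spins besides $v_0$, and
$O(R^2W)+3nR\le c_1m$ links if $c_0$ is small. Lemma~\ref{lem:compile} turns this
system into an independent-edge ensemble of the required form. It does not
depend on $\ell$.

Each quantity in the definition of regularity is a centered sum of at most $m$
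fair bits. Hoeffding's inequality gives
\begin{equation}
 \Pp(\text{not regular})\le6Re^{-2W^2/m}\le e^{-7L}.
 \label{eq:irregular}
\end{equation}

\emph{Short paths miss many possible jumps.} Each $Y_k$ is a centered
$\operatorname{Bin}(n',\frac12)$ variable, where
$n'=n(R+1)\in[c_0m/2,m/2]$ is even. For $0<i<n'$, we have
$\binom{n'}{i}\ge(2n')^{-1/2}e^{n'\mathsf h(i/n')}$, where $\mathsf h$ is the
binary entropy in nats \citep[Lemma~17.5.1]{ct}. Also
$\log2-\mathsf h(\frac12+x)\le4x^2$. Put
$V=\lfloor\sqrt{\epsilon c_0mL/16}\rfloor$. For large $m$,
$\sqrt m\le V<\min\{W,n'/2\}$, and
\begin{equation}
 \Pp(Y_k=z)\ge(2n')^{-1/2}e^{-4z^2/n'}\ge m^{-1/2}e^{-\epsilon L/2}
 \qquad\text{for integers }|z|\le V.
 \label{eq:local}
\end{equation}
Consider any path with
\begin{equation}
 K\le\frac{RV}{12u}=\Theta\bigl(\sqrt\epsilon\,m^{3/4}L^{1/4}/\ell\bigr).
 \label{eq:short}
\end{equation}
It covers at most $RV/2$ integers. The $R$ windows $\theta_{2k-1}+[-V,V]$ are
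disjoint, so at least $R/2$ of them contain at most $V$ covered integers. Each
such window contains more than $V$ uncovered integers. For these $k$,
(\ref{eq:local}) gives
\begin{equation}
 \Pp(\theta_{2k-1}+Y_k\text{ is not covered})\ge e^{-\epsilon L/2}.
 \label{eq:miss}
\end{equation}

\emph{Part (a).} Take $L=\log m$. By Lemma~\ref{lem:product} and
(\ref{eq:miss}), a path satisfying (\ref{eq:short}) covers all $R$ points
$\theta_{2k-1}+Y_k$ with probability at most
\[
 \exp\Bigl(-\tfrac12Rm^{-\epsilon/2}+O(Rm^{-1/8})\Bigr)
 \le\exp(-2m^{1/4-\epsilon})
\]
for large $m$, because $\epsilon<1/4$. Take a union bound over the menu, and use
(\ref{eq:irregular}) and Lemma~\ref{lem:chain}. Outside an event of probability
at most $\exp(-m^{1/4-\epsilon})+m^{-7}\le1/m$, every path in the menu has an
uncovered jump.

\emph{Part (b).} If $\delta\ge1/m$, the claim follows from (a) after decreasing
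$c$. Otherwise take $L=\min\{\log(1/\delta),c_0^2m/9\}$. Since
$\delta\ge e^{-m}$, we have $L=\Theta(\log(m/\delta))$. By
(\ref{eq:irregular}) and (\ref{eq:miss}), a path satisfying (\ref{eq:short}) has
an uncovered jump with probability at least
$e^{-\epsilon L/2}-e^{-7L}>e^{-L}\ge\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quantile}]
Put $\ell_0=\log(1/\eta)$. By continuity and Lemma~\ref{lem:basic}, in every
stage except the last, at least $pM$ training graphs have $\Dv\ge\ell_0$. The
average of their $M$ free energies therefore has $\Dv\ge p\ell_0$ in these
stages. Lemma~\ref{lem:count} gives $K\le1+2\sqrt{3\lambda m/(p\ell_0)}$. Now
apply Theorem~\ref{thm:lower}(a), with $\ell$ a small constant multiple of
$(m\log m)^{1/4}$.
\end{proof}

\subsection{Menus and finite collections}
\label{app:advice}

\begin{proof}[Proof of Theorem~\ref{thm:advice}]
\emph{Upper bounds.} The uniform path with $\lceil H/\ell\rceil$ stages is
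always safe, which settles (a) for $B<4$. For $B\ge4$ we quantize the curvature,
in the spirit of entropy bounds for convex functions \citep{bronshtein}. Let
$r=\min\{\lfloor B/4\rfloor,\lceil\sqrt{H/\ell}\rceil\}$, and encode $E$ by the
positive integers $q_j=1+\lfloor r^2S_j(\Phi_E)/H\rfloor$. Their sum is at most
$4r$, so there are at most $\binom{4r}r\le2^B$ codes. For each code, divide cell
$j$ into $\lceil q_jH/(r^2\ell)\rceil$ equal stages. By Lemma~\ref{lem:cells},
this path is safe for every energy with that code. It has at most
$r+4H/(r\ell)$ stages, which is the claimed order.

For (b), run the minimum rule. In each stage except the last, some graph has
$\Dv=\ell$. Lemma~\ref{lem:count}, applied to the sum of the $M$ free energies,
gives $K\le1+2\sqrt{3MH/\ell}$. Also $K\le\lceil H/\ell\rceil$.

\emph{Lower bounds.} Let $r$ and $W$ be positive integers with $r^2W\le c_0m$,
and take $\Lambda=3rW$. Use $r$ independent spins of the form (\ref{eq:switch}),
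with the threshold $T_j$ of spin $j$ in the window
\[
 \theta_0+rW+(j-1)W+\{1,\dots,W\}.
\]
This uses $O(r^2W)$ links, so Lemma~\ref{lem:compile} applies for small $c_0$.
If $u\le rW$, every $T_j$ is a jump.

For (a), first suppose that $r=B+2$ satisfies $r^2\le c_0m$. Put
$W=\lfloor c_0m/r^2\rfloor$, and draw the $T_j$ independently and uniformly from
their windows. Suppose that $12uK\le rW$, which implies $u\le rW$. A path with at
most $K$ stages covers at most half of the $rW$ integers in the windows. By the
AM--GM inequality, it covers all the $T_j$ with probability at most $2^{-r}$.
A menu of $2^B$ such paths succeeds with probability at most $1/4$. Hence
$K=\Omega(m/((B+1)\ell))$ is necessary.

If $(B+2)^2>c_0m$, that term is $O(\sqrt{m/\ell})$. It remains to show that
$\Omega(\sqrt{m/\ell})$ stages can be necessary for every $B$. As in
\citet[Lemma~4.7]{svv}, take a matching with $m$ edges. It has
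$\Phi''=\Omega(m)$ on $[0,2]$, so each safe stage has length $O(\sqrt{\ell/m})$.

For (b), if $3u>c_0m$ then $m/\ell=O(1)$ and there is nothing to prove.
Otherwise put $M'=\min\{M,\lfloor c_0m/(3u)\rfloor\}$, $W=3uM'$ and
$r=\lfloor\sqrt{c_0m/W}\rfloor\ge1$. For $i\le M'$, let graph $i$ have each
threshold at position $3ui$ of its window. The $rM'$ jumps are at least $3u$
apart, so each point of a path covers at most one of them. A path that is safe
for all these graphs therefore has
\[
 K+1\ge rM'=\Omega\bigl(\sqrt{M'm/\ell}\bigr)
 =\Omega\bigl(\min\{\sqrt{Mm/\ell},\,m/\ell\}\bigr).\qedhere
\]
\end{proof}

\end{document}
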